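# Relax and Reuse: Robust Identifiability Suffices for Efficient Inverse Learning from Incomplete Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies are usually fitted to incomplete trajectories by local ascent on a nonconvex objective, with no assurance that the result resembles the demonstrator. We show that this computational obstacle can be removed whenever the problem is well posed. Consider a finite absorbing network, possibly cyclic, and a known finite-memory recording device whose outages depend on location and whose memory resets at each recorded visit. Our main result is a dichotomy. Either arbitrarily small changes to the device make two different policies produce identical records, or a sequence of linear programs recovers every policy on every network, converging geometrically from any initialization. Each program reuses a stored policy for long hidden paths and treats short ones as free variables. With $n$ records, $S$ states, out-degree $D$ and mean path length $H$, the total-variation error of the complete-path law is $O(\sqrt{SDH\log S/n})$. Persistent on/off outages with location-dependent rates always fall on the learnable side. For independent detection at rate $\rho$ on a graph with $m$ edges, we determine the minimax error, $\sqrt{mH/(n\rho^3)}$, and attain it in linear time on bounded-degree graphs.

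## 1 Introduction

A positioning device records only some of the places a traveller visits. Its failures come in bursts and depend on the surroundings. Inverse reinforcement learning handles such records by summing over the routes that could have filled each gap (Mai et al., 2019; 2023). The resulting objective is nonconvex.

CoRoute (Anonymous, 2027) makes the steps of this optimization verifiable. It certifies that an update improves the objective and that a cached policy is close to the current fit. Those certificates compare the learner with its own numerical targets, and its authors leave recovery and global convergence open. Recovery faces two obstacles: different policies may generate the same records, and a policy that is determined by the records may still be hard to find. We ask: *When the records determine the policy, can it be computed, and from how many records?*

We answer this question for tabular policies and all finite-memory devices that reset when they record. The only further requirement is that identifiability survive small changes to the device. This qualitative condition implies a polynomial-time algorithm with a nearly optimal statistical rate.

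The key idea is to treat products of the unknown transition matrix as unrelated unknowns, which makes the observation equations linear. Discarding the relations between these products loses nothing, because the coefficients that invert the original equations also invert the relaxed ones. Long products can be supplied by a stored policy. Its error then enters the next estimate with a factor of at most one half.

Our contributions are:

- **Main result: robust identifiability implies efficient learning.** We prove that robust identifiability is equivalent to a network-independent inverse bound, and that it yields a globally convergent algorithm (Theorem 4.1).
- **Guarantees for standard devices.** The theorem covers location-dependent bursty outages (Corollary 5.1). For the independent channel used in CoRoute's pilot study, a simpler method needs no path completion at all (Theorem 5.2).
- **Matching lower bounds.** The rate for independent detection is optimal up to constants. For bounded degree, the general rate is optimal up to $\sqrt{\log S}$ (Theorem 6.1).

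Sections 2–3 set up the model and the inversion identity. Sections 4–6 state the results, and the appendices contain all proofs.

## 2 Problem Setup: Policies Seen Through a Recorder

### 2.1 Policies and complete-path error

A *network* has a set $V$ of $S$ nonterminal states, an absorbing goal $d$, and $m$ edges. Each state in $V$ has at most $D$ successors in $V$, where $1\le D\le S$. It also carries a known *type* from a fixed finite set, such as open road or tunnel. Actions are identified with their successors.

We identify a policy with its substochastic $V\times V$ matrix $P$. The missing mass in a row is the probability of moving to $d$. The demonstrator $P^*$ generates $n$ independent trajectories from an arbitrary origin law. Their expected number of steps is at most a known $H\ge1$. We assume no lower bound on transition or visit probabilities and no maximum path length.

Let $\operatorname{err}(P)$ be the total-variation distance between the complete-path laws of $P$ and $P^*$ under that origin law. It bounds the error in the mean of every $[0,1]$-valued path statistic. In the inverse-Q parameterization, a positive policy determines its reward up to a state potential, so we take the policy as the target.

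For a matrix $A$ with rows $A_s$ and a row vector $\mu\ge0$, write
$$\|A\|_\infty=\max_s\|A_s\|_1,\qquad \|A\|_\mu=\sum_s\mu_s\|A_s\|_1,\qquad \|A\|_{\mu,D}=\sum_s\mu_s|A_s|_{(D)},$$
where the norm $|x|_{(D)}$ sums the $D$ largest absolute entries of $x$. Inequalities between vectors or matrices are entrywise. Constants $c,C>0$ may change between occurrences.

### 2.2 Recorders and robust identifiability

A *recorder* is a randomized device with finitely many memory states. At each nonterminal visit it reads the type of the current state. It then either stays silent and updates its memory, or records the state and resets its memory to a value determined by that type. We assume that, for some $\ell$, it records with positive probability along any $\ell$ consecutive visits, whatever its initial memory.

A record lists the origin, the recorded states and the goal. It does not reveal how many visits were missed. A *hop* is a pair of consecutive entries.

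For a word of types $w=w_0\cdots w_k$, put $|w|=k$. When $k\ge1$, let $\Gamma(w)$ be the probability that, after recording type $w_0$ and then reading $w_1,\dots,w_k$, the device next records at step $k$. Our assumption gives $\Gamma(w)\le C\theta^{|w|}$ for some $\theta<1$. Let $E_x$ be the diagonal projector onto states of type $x$. A record is then a Markov chain with transient matrix
$$M(P)=\sum_{|w|\ge1}\Gamma(w)P_w,\qquad P_w=E_{w_0}PE_{w_1}\cdots PE_{w_k}.\tag{1}$$
Note that $\sum_{|w|=k}P_w=P^k$. We write $M=M(P^*)$.

Calibration errors need not respect types. A *perturbed recorder* on a network assigns a next-record probability $\Gamma'(s_0\cdots s_k)\ge0$ to each walk, with sum at most one along the prefixes of any walk. Any remaining mass is the probability that the device fails for the rest of the trip. Its distance from $\Gamma$ is
$$\operatorname{dist}(\Gamma',\Gamma)=\sum_{k\ge1}k\max_{s_0\cdots s_k}|\Gamma'(s_0\cdots s_k)-\Gamma(s_0\cdots s_k)|,$$
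where $\Gamma$ is evaluated on the types of the walk.

**Definition 2.1.** A recorder is *robustly identifiable* if there is $\eta>0$ with the following property. On every network, for every origin law and every perturbed recorder within distance $\eta$, terminating policies with equal record laws have equal complete-path laws.

**An example of failure.** Suppose the device misses a visit with probability $1/2$ when the type has just changed and the previous visit was recorded. It misses nothing else, so it is perfect on each single type. Take four states of different types and
$$P=\frac12\begin{pmatrix}W&B\\0&W\end{pmatrix},\qquad W=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $M(P)=(P+P^2)/2$ is the same for $B=I$ and $B=W$. Started in the first state, these two policies have no complete path in common.

## 3 From hidden paths to a linear identity

For words $u,v$, let $uv$ be their concatenation, so $|uv|=|u|+|v|+1$. If $u$ ends with the first letter of $v$, let $u\circ v$ join them with that letter written once. Then $P_uP_v=P_{u\circ v}$, and the product is zero if the letters differ. Sums involving $\circ$ run over pairs for which it is defined.

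Suppose $\Gamma(xy)>0$ for all types $x,y$. Define the *inverse coefficients* $\kappa$ by
$$\sum_{u=u'\circ u''}\ \sum_{v=v''\circ v'}\kappa(u',v')\,\Gamma(u''v'')=\mathbf 1\{|u|=|v|=0\}.\tag{2}$$
This determines $\kappa(u,v)$ by induction on $|u|+|v|$. The coefficients depend only on the recorder. The relevant condition on them is
$$|\kappa(u,v)|\le C\theta^{|u|+|v|}\quad\text{for some }C<\infty,\ \theta<1.\tag{3}$$
When it holds, we take $\theta$ large enough to serve for $\Gamma$ as well.

Call a family $(X_w)$ of nonnegative matrices *admissible* if $X_x=E_x$ for single letters, $X_w=E_{w_0}X_w$, and $\sum_{|w|=k}X_w$ is substochastic for each $k$. These constraints are linear. Define the residuals
$$F_v(X)=\sum_{|w|\ge1}\Gamma(w)X_{w\circ v}-MX_v.\tag{4}$$
They vanish when $X_w=P^*_w$ for all $w$.

**Lemma 3.1 (The relaxation is exact).** *If (3) holds, then for every substochastic $P^*$ and every admissible family,*
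$$\boxed{\sum_{|w|=1}X_w-P^*=\sum_{u,v}\kappa(u,v)\,P^*_u\,F_v(X).}\tag{5}$$

The family need not come from any policy. Small residuals nevertheless force its first level to be close to the demonstrator.

## 4 Main result: robust identifiability implies efficient learning

### 4.1 The learning iteration

Put
$$\varepsilon=\sqrt{SDH\log(2S)/n},\qquad T=1+\lceil H/\varepsilon\rceil,\qquad\gamma=1-1/T.$$
Give the successive hops of each record weights $1,\gamma,\gamma^2,\dots$. This limits the influence of very long records. Let $n\widehat\omega_s$ be the total weight of hops leaving $s$, and let $\widehat M_{ss'}$ be the fraction of that weight arriving at $s'$. Unobserved rows are zero. Let $\widehat F_v$ be (4) with $\widehat M$ in place of $M$. Fix a depth $J$.

> **One round, given a stored policy $P$**
>
> **1. Reuse.** Fix $X_w=P_w$ for all $|w|>J$.
>
> **2. Relax.** Over the admissible choices of the remaining $X_w$, minimize
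> $$\widehat\Phi(X)=\sum_{|v|\le J}\theta^{|v|}\|\widehat F_v(X)\|_{\widehat\omega,D}.$$
>
> **3. Round.** Keep the $D$ largest entries in each row of $\sum_{|w|=1}X_w$, rounded down to multiples of $1/(nD)$. Store the result as $P^+$.

For fixed $J$, step 2 is a linear program with $O(S^2)$ variables. The long words enter only through $M(P)$ and finitely many matrix products. Computing $M(P)$ takes one linear solve on the product of the network with the recorder's memory.

The iteration does not need to know the edges. If they are known, projecting each final row onto the legal distributions in $\ell_1$ changes the error bound by a constant factor.

### 4.2 The recovery theorem

**Theorem 4.1.** *For every recorder, the following are equivalent.*

*(a) It is robustly identifiable.*

*(b) There is $\Lambda<\infty$ such that $\|P-P'\|_\infty\le\Lambda\|M(P)-M(P')\|_\infty$ for all networks and all substochastic $P,P'$.*

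*(c) All $\Gamma(xy)$ are positive and the inverse coefficients satisfy (3).*

*If these conditions hold, there are $J$ and $C$, depending only on the recorder, such that on every network, for every demonstrator and every initial policy, the policy after $t$ rounds satisfies*
$$\boxed{\mathbb E\operatorname{err}(P^{(t)})\le C\left(2^{-t}H+\sqrt{\frac{SDH\log(2S)}{n}}\right).}\tag{6}$$

Thus $O(\log(nH))$ linear programs reach the statistical error. For a fixed recorder with rational probabilities, the total time is polynomial in $S$, $\log H$ and the length of the data.

**Why the theorem holds.** The coefficient $\kappa(u,v)$ is an entry of the inverse observation map on a network with two lanes, typed by $u$ and $v$, and unknown crossings from the first to the second. If (3) fails, a slight lengthening of the gaps makes these entries arbitrarily large. Closing the lanes into cycles then lets one more small change to the recorder cancel the observations exactly. Hence (a) implies (c).

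Given (c), identity (5) bounds policy error by weighted residuals. Setting the short words to their true values leaves only the residuals caused by the stored policy. These involve words longer than $J$, whose weights are exponentially small. A constant depth therefore makes each round a contraction, up to sampling error.

## 5 Consequences for common recording models

### 5.1 Outages that depend on location

Suppose a visit of type $x$ is recorded with probability $a_x$ if the previous visit was recorded, and with probability $b_x$ otherwise. Outages are *persistent* if $b_x\le a_x$.

**Corollary 5.1.** *Every recorder with $0<b_x\le a_x\le1$ for all types satisfies the conditions of Theorem 4.1, and hence the guarantee (6).*

The outages may be arbitrarily frequent and may have very different durations in different places. In contrast, the failing device of Section 2.2 never misses two consecutive visits. The fraction of missing data therefore does not determine whether recovery is possible.

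### 5.2 Independent detection without completion

**Theorem 5.2.** *Suppose the graph is known and each visit to $s$ is recorded independently with a known probability $\rho_s\ge\rho$. Let $H\ge1/\rho$. There is a randomized estimator with*
$$\mathbb E\operatorname{err}(\widehat P)\le C\sqrt{\frac{mH}{n\rho^3}},\tag{7}$$
*where $C$ is absolute. On data with $N$ hops, it uses $O(m+DN)$ arithmetic operations and evaluations of the exponential function.*

After thinning the records to the common rate $\rho$, we have $M=(\rho I+(1-\rho)M)P^*$. This equation is already linear in the policy. Lemma F.1 shows that it is enough to enforce it on the edges, although $M$ may be dense. Hence the bound contains $m$ rather than $S^2$, and one stochastic gradient step per hop suffices.

## 6 Sharpness

**Theorem 6.1.** *For every integer $k\ge1$ and every $H\ge3$, there is a network of a single type with $S=16k$, $m=52k$ and $D=4$ on which every estimator has worst-case expected error at least*

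*(i) $c\min\{1,\sqrt{SH/n}\}$, if the recorder's gap length on that type has unbounded support, where $c$ depends only on the recorder;*

*(ii) $c\min\{1,\sqrt{mH/(n\rho^3)}\}$, under independent detection with $1/H\le\rho\le\rho_0<1$, where $c$ depends only on $\rho_0$.*

In the range of (ii), a small error $\delta$ is therefore achieved with, and requires, $\Theta(mH/(\rho^3\delta^2))$ records. For complete demonstrations of bounded length, maximum likelihood needs only $m/\delta^2$, up to logarithms (Foster et al., 2024). Missing visits thus cost a factor of $H/\rho^3$, again up to logarithms.

## 7 Related work

**Incomplete demonstrations.** Mai et al. (2019; 2023) compute incomplete-route likelihoods through linear systems and optimize them locally. We take the absorbing model, finite-state recording and the emphasis on complete-path laws from CoRoute (Anonymous, 2027). We know of no earlier global finite-sample recovery guarantee for location-dependent outages. Foster et al. (2024) and Bensimon et al. (2026) give guarantees for fully observed trajectories.

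**Random observation times.** Barsotti et al. (2014) treat unknown independent gaps through a commutation equation and prove asymptotic normality on a fixed state space. That equation generally fails when recording depends on location. Aurouet and Patilea (2025) observe the gap lengths. The linear equation in Section 5.2 is a discrete counterpart of the moment conditions of Duffie and Glynn (2004).

With one type and gap generating function $g$, the generating function of $\kappa$ is $(z-z')/(g(z)-g(z'))$. Condition (c) then becomes an injectivity condition of the kind used in alias-free sampling (Shapiro and Silverman, 1960). For independent deletions, Chen et al. (2021) estimate subword counts without a Markov assumption, using a polynomial number of traces whose degree grows as $\rho$ decreases.

**Tools.** Replacing monomials by new variables is standard (Sherali and Adams, 1990). Relating injectivity to block-triangular matrices comes from free analysis (Helton et al., 2011; Pascoe, 2014). Lemma F.1 is a weighted form of the fact that principal submatrices of inverse M-matrices are inverse M-matrices (Johnson, 1982). We also use minimum-distance estimation (Yatracos, 1985), stochastic saddle-point approximation (Nemirovski et al., 2009) and Assouad's method (Tsybakov, 2009).

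## 8 Discussion and conclusion

For resetting recorders, identifiability that survives small calibration errors is enough for efficient recovery of the complete-path law. Policy reuse is what keeps the relaxation small, and it is valid here even when the stored policy is far from the demonstrator.

The results assume a known recorder and a Markov demonstrator, and they use a tabular estimator. They do not cover devices that carry hidden memory across recorded visits, or devices that are identifiable but not robustly so. The constants in Theorem 4.1 can be large near that boundary, and the program size can grow exponentially with $J$. We make no claim that CoRoute's own iteration converges globally.

## Guide to the appendices

Appendices A and B prove the equivalences in Theorem 4.1. Appendix C supplies two sampling lemmas, and Appendix D uses them to prove (6). Appendices E–G prove the consequences and the lower bounds.

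## A The inversion identity

We first prove Lemma 3.1 and then derive (c) ⇒ (b) ⇒ (a).

**Proof of Lemma 3.1.** Put $\Delta_v=\sum_xX_{xv}-P^*X_v$, summing over types $x$. Admissibility gives $E_x\Delta_v=X_{xv}-E_xP^*X_v$. Let $w=w_0\cdots w_k$ end with the first letter of $v$. For $i<k$,
$$P^*_{w_0\cdots w_i}\Delta_{(w_{i+1}\cdots w_k)\circ v}
=P^*_{w_0\cdots w_i}X_{(w_i\cdots w_k)\circ v}-P^*_{w_0\cdots w_{i+1}}X_{(w_{i+1}\cdots w_k)\circ v}.$$
The sum over $i$ telescopes to $X_{w\circ v}-P^*_wX_v$. Multiplying by $\Gamma(w)$ and summing over $w$ gives
$$F_v=\sum_{u'',v''}\Gamma(u''v'')\,P^*_{u''}\Delta_{v''\circ v}.$$
Substitute this into the right side of (5). The multiple series converges absolutely, because $\kappa$ and $\Gamma$ decay exponentially, $\sum_{|u|=i}P^*_u=(P^*)^i$, and $\|\sum_{|v|=j}|\Delta_v|\|_\infty\le2$. By (2), collecting the terms $P^*_u\Delta_v$ leaves
$$\sum_{x,y}E_x\Delta_y=\sum_{|w|=1}X_w-P^*.\qquad\square$$

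**(c) implies (b).** Apply the lemma with $P^*=P$ and $X_w=P'_w$. Then $F_v=GP'_v$, where $G=M(P')-M(P)$. Consequently
$$|P'-P|\le C\sum_{i,j\ge0}\theta^{i+j}P^i|G|(P')^j,$$
so $\Lambda=C/(1-\theta)^2$ works.

**(b) implies (a).** Comparing the zero matrix with a matrix having one off-diagonal entry shows that $\Gamma(xy)\ge1/\Lambda$. Take $\eta<1/\Lambda$, and let $M'$ be the hop map of a perturbed recorder within distance $\eta$. Its one-step probabilities are positive, so the states that can appear in a record are exactly the reachable states.

Two policies with equal record laws therefore have the same reachable set, and $M'(P)=M'(P')$ on it. Restrict to this set, which is closed under both policies. From any state, their probabilities on walks of length $k$ differ by at most $k\|P-P'\|_\infty$ in $\ell_1$. Hence
$$\|M(P)-M(P')\|_\infty=\|(M-M')(P)-(M-M')(P')\|_\infty\le\eta\|P-P'\|_\infty.$$
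Since $\eta\Lambda<1$, condition (b) forces $P=P'$ there. $\square$

## B From slow decay to identical records

This appendix proves (a) ⇒ (c) by contraposition. We build a singular observation map with complex weights and then realize it with probabilities.

If $\Gamma(xy)=0$, take an origin $s$ of type $x$ and another state $s'$ of type $y$. The routes $s\to d$ and $s\to s'\to d$ give the same record. We may therefore assume that $\kappa$ is defined and that (3) fails. Then $r^{|u|+|v|}|\kappa(u,v)|$ is unbounded for every $r>1$. Fix $\eta>0$.

**Step 1: lengthen the gaps slightly.** Put $\Gamma_1(w)=\alpha r^{2|w|}\Gamma(w)$. Choose $\alpha<1$ close to one, and then $r>1$ close to one with $r^2\theta<1$. By the exponential bound on $\Gamma$, we can arrange that, for some $\delta_0>0$,

- $\Gamma_1$ sums to at most $1-\delta_0$ along the prefixes of every sequence, and
- $\operatorname{dist}(\Gamma_1,\Gamma)+3\delta_0\le\eta$.

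Choose words $u,v$, with $p=|u|$ and $q=|v|$, such that
$$r^{p+q-4}|\kappa(u,v)|/\alpha>16/\delta_0.\tag{8}$$

**Step 2: form two cyclic lanes.** Take states $a_0,\dots,a_p$ typed by $u$, and $b_0,\dots,b_q$ typed by $v$. For complex $|\xi|<1/2$, let $A(\xi)$ give weight $1/r$ to each edge $a_i\to a_{i+1}$ and weight $\xi/r$ to $a_p\to a_0$. Define $B(\xi)$ in the same way on the second lane.

Let $\Delta$ hold the weights of edges from the first lane to the second. A walk crosses at most once, so the crossing block of the hop matrix is the linear function
$$\mathcal D_\xi\Delta=\sum_{u',v'}\Gamma_1(u'v')A(\xi)_{u'}\,\Delta\,B(\xi)_{v'}.$$
At $\xi=0$ both lanes are nilpotent, and (2) gives
$$\mathcal D_0^{-1}G=\frac1{\alpha r^2}\sum_{u',v'}\kappa(u',v')\,(r^2A(0))_{u'}\,G\,(r^2B(0))_{v'}.$$
Let $G_0$ have a one at $(a_p,b_0)$ and zeros elsewhere. The $(a_0,b_q)$ entry of $\mathcal D_0^{-1}G_0$ is then $r^{p+q-2}\kappa(u,v)/\alpha$.

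**Step 3: create a kernel.** Add $\delta\in[0,\delta_0]$ to $\Gamma_1$ on the single walk $a_p\,a_0\,b_q\,b_0$. By Step 1, this is a perturbed recorder within distance $\eta$. Its crossing map is
$$\mathcal D_{\xi,\delta}\Delta=\mathcal D_\xi\Delta+\delta r^{-2}\xi^2\Delta_{a_0b_q}G_0.$$
We claim that this map is singular for some $\xi$ and $\delta$. If some $\mathcal D_\xi$ is singular, take $\delta=0$. Otherwise
$$\phi(\xi)=r^{-2}\xi^2(\mathcal D_\xi^{-1}G_0)_{a_0b_q}$$
is holomorphic on $|\xi|<1/2$. By (8), its coefficient $\phi_2$ of $\xi^2$ satisfies $|\phi_2|>16/\delta_0$.

Suppose $\phi$ omitted the ray $(-\infty,-1/\delta_0]$. Then the principal root $\sqrt{1+\delta_0\phi}$ would be holomorphic, have positive real part, and equal one at zero. Carathéodory's lemma (Duren, 1983) says that such a function on the unit disc has Taylor coefficients of modulus at most two. Rescaling from radius $1/2$ would give $\delta_0|\phi_2|/2\le8$, a contradiction.

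Hence $1+\delta\phi(\xi)=0$ for some $\xi$ and some $\delta\in(0,\delta_0]$. The nonzero matrix $\Delta=\mathcal D_\xi^{-1}G_0$ then lies in the kernel of $\mathcal D_{\xi,\delta}$.

**Step 4: return to probabilities.** Fix $\xi,\delta$ and a nonzero kernel element $\Delta$. The point $\xi$ lies in the convex hull of the cube roots of unity. There is therefore a stochastic $3\times3$ circulant $R$ with $Rz=\xi z$ and $z^*R=\xi z^*$, where $z=(1,e^{2\pi i/3},e^{4\pi i/3})^\top$.

Replace each state by three copies of the same type. Let ordinary lane edges act on the copies by $I/r$, and closing edges by $R/r$. This gives nonnegative matrices $\widetilde A,\widetilde B$ with row sums $1/r$. Add $\delta$ to $\Gamma_1$ on every copy of the walk in Step 3.

The new crossing map sends $\Delta\otimes zz^*$ to $(\mathcal D_{\xi,\delta}\Delta)\otimes zz^*=0$. This map is real, so it also annihilates the real and imaginary parts of $\Delta\otimes zz^*$. One of them, say $\Delta'$, is nonzero. Its rows sum to zero because $z^*\mathbf1=0$.

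Let $U$ be the constant crossing matrix with row sums $1-1/r$. For small $t>0$,
$$P^\pm=\begin{pmatrix}\widetilde A&U\pm t\Delta'\\0&\widetilde B\end{pmatrix}$$
are terminating policies with equal hop matrices. With uniform origins, their record laws agree and their path laws differ. Since $\eta$ was arbitrary, (a) fails. $\square$

## C Sampling and complete-path error

The two lemmas here connect hop statistics to path accuracy using only the mean path length.

We need a number $\rho>0$ with the following property: given the trajectory and the recorder's history up to a recorded visit, any specified later nonterminal visit is recorded with probability at least $\rho$. Under independent detection this is the detection rate.

Under condition (c), let $g=\min\Gamma(xy)$, and let $p_0>0$ bound below the probability of recording within any $\ell$ visits. Then $\rho=p_0g^\ell$ works. Indeed, with probability at least $p_0$ one of the last $\ell$ visits up to the specified one is recorded. After the first such visit, all the remaining ones are recorded with probability at least $g^\ell$.

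Fix $T>1$ and $\gamma=1-1/T$. For the demonstrator's trajectory $(s_t)$, define
$$\mu_s=\sum_{t\ge0}\gamma^t\Pr(s_t=s),\qquad\omega_s=\mathbb E\,\widehat\omega_s\qquad(s\in V).$$

**Lemma C.1.**

*(i) Every policy satisfies $\operatorname{err}(P)\le H/T+\|P-P^*\|_\mu$.*

*(ii) We have $\sum_s\omega_s\le H$, $\ \mu P^*\le\mu/\gamma$, $\ \omega M\le\omega/\gamma$, $\ \mu\le\omega/\rho$, and $\ \omega(P^*)^k\le\omega/(\rho\gamma^k)$.*

*(iii) There is a random vector $\beta\ge0$ with $\mathbb E\|\beta\|_1\le ST/n$ such that $\omega\le2\widehat\omega+\beta$ and $\widehat\omega\le2\omega+\beta$.*

*Proof.* (i) Couple the two policies maximally at each step until they disagree. At state $s$ they disagree with probability at most $\|P_s-P^*_s\|_1$, including the move to the goal. Let $\zeta$ be the time of the first such decision. When finite, it is smaller than the demonstrator's path length. Since $1\le\gamma^\zeta+\zeta/T$,
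$$\Pr(\zeta<\infty)\le\mathbb E[\gamma^\zeta;\zeta<\infty]+H/T\le\|P-P^*\|_\mu+H/T.$$

(ii) For origin law $\pi$, we have $\mu=\pi\sum_t(\gamma P^*)^t$ and $\omega=\pi\sum_j(\gamma M)^j$. This gives the second and third claims. The first holds because a record has no more hops than its path has steps.

Let $j(t)\le t$ count the recorded visits before time $t$. Then
$$\omega_s=\sum_t\mathbb E[\gamma^{j(t)};\ t\text{ recorded},\ s_t=s]\ge\rho\mu_s.$$
By the Markov property,
$$(\omega(P^*)^k)_s=\sum_t\mathbb E[\gamma^{j(t)};\ t\text{ recorded},\ s_{t+k}=s].$$
Requiring visit $t+k$ to be recorded as well retains at least a fraction $\rho$ of each term. Since $j(t+k)\le j(t)+k$, the last claim follows.

(iii) Each $\widehat\omega_s$ averages $n$ independent variables in $[0,T]$, so its variance is at most $T\omega_s/n$. Set $\beta_s=(\widehat\omega_s-\omega_s)^2/\omega_s$, or zero if $\omega_s=0$. Then $|\widehat\omega_s-\omega_s|\le(\omega_s+\beta_s)/2$, which gives both inequalities. $\square$

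List all hops in order as $(y_i,y'_i)$, $i\le N$, so that $\mathbb EN\le nH$. Let $\lambda_i$ be either the weights of Section 4.1 or all ones. For a function $f$ on hops, let $\bar f(s)$ be its mean over a hop from $s$.

**Lemma C.2.** *For a finite family $\mathcal F$ of functions with values in $[-1,1]$,*
$$\mathbb E\max_{f\in\mathcal F}\sum_{i\le N}\lambda_i\{f(y_i,y'_i)-\bar f(y_i)\}\le\sqrt{2\,\mathbb EN\log|\mathcal F|}.$$

*Proof.* Let $Z_j^f$ be the partial sums. By the Markov property of records and Hoeffding's lemma, $\exp(\alpha Z_j^f-\alpha^2j/2)$, stopped at $N$, is a nonnegative supermartingale. Optional stopping and Jensen's inequality give $\alpha\,\mathbb E\max_fZ_N^f-\alpha^2\mathbb EN/2\le\log|\mathcal F|$. Optimize over $\alpha>0$. $\square$

## D Proof of global convergence

We now prove (6) under condition (c). We may assume $\varepsilon\le1$ and $\gamma\ge\sqrt\theta$, since otherwise (6) is trivial for large $C$. Constants $C$ below do not depend on $J$, whereas $C_J$ may. Define
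$$\Phi(X)=\sum_v\theta^{|v|}\|F_v(X)\|_{\omega,D},$$
and let $\Phi_J$ be the part of this sum with $|v|\le J$.

**Step 1: residuals control the new policy.** By (3), $|\sum_{|u|=i}\kappa(u,v)P^*_u|\le C\theta^{i+|v|}(P^*)^i$. Lemmas 3.1 and C.1(ii) give
$$\Big\|\sum_{|w|=1}X_w-P^*\Big\|_{\omega,D}\le\frac C\rho\sum_{i\ge0}(\theta/\gamma)^i\,\Phi(X)\le C\Phi(X).$$

Let $x\ge0$ be a row of the first level and $p$ the true row. Let $I$ contain the support of $p$ and let $I'$ index the retained entries, with $|I|=|I'|=D$. Since the largest entries are retained,
$$\sum_{I\setminus I'}x_j\le\sum_{I'\setminus I}x_j=\sum_{I'\setminus I}|x_j-p_j|.$$
The truncated row therefore has $\ell_1$ error
$$\sum_{I'}|x_j-p_j|+\sum_{I\setminus I'}p_j\le3|x-p|_{(D)}.$$
Rounding adds at most $1/n$ per row. Hence
$$\|P^+-P^*\|_\omega\le C\Phi(X)+H/n.\tag{9}$$

**Step 2: the stored policy contributes little.** Let $X^\circ_w$ equal $P^*_w$ for $|w|\le J$ and $P_w$ otherwise. This family is feasible. Put $Z_w=X^\circ_w-P^*_w$, so that
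$$F_v(X^\circ)=\sum_{|w|\ge1}\Gamma(w)Z_{w\circ v}-MZ_v.$$
Telescoping gives $\sum_{|w|=k}|P_w-P^*_w|\le\sum_{i<k}(P^*)^i|P-P^*|P^{k-1-i}$. By Lemma C.1(ii),
$$\sum_{|w|=k}\|Z_w\|_\omega\le\frac{k}{\rho\gamma^k}\|P-P^*\|_\omega,$$
and the left side is zero for $k\le J$.

A word of length $k$ has $k$ decompositions $w\circ v$ with $|w|\ge1$, each satisfying $\Gamma(w)\theta^{|v|}\le C\theta^k$. Also $\|MZ_v\|_\omega\le\|Z_v\|_\omega/\gamma$. Thus
$$\Phi(X^\circ)\le C\Big(\sum_{k>J}k^2\theta^{k/2}\Big)\|P-P^*\|_\omega.\tag{10}$$

**Step 3: one sampling bound covers all rounds.** Define
$$\Xi=\max_{\|B\|_\infty\le1}\|(\widehat M-M)B\|_{\widehat\omega,D}.$$
By convexity, the maximum is attained when every row of $B$ is a signed unit vector. Each row norm is a maximum of inner products with vectors $\sigma_s$ having $D$ entries $\pm1$ and zeros elsewhere.

The associated functions $f(s,s')=\langle\sigma_s,B_{s'}\rangle$, with $f(s,d)=0$, take values in $[-1,1]$. There are at most $(2S)^{S(D+1)}$ of them, so Lemma C.2 gives $\mathbb E\Xi\le2\varepsilon$. Since $T\le3H/\varepsilon$, Lemma C.1(iii) shows that $\mathcal N=\Xi+\|\beta\|_1$ satisfies $\mathbb E\mathcal N\le C\varepsilon$.

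For every admissible family, $\|\widehat F_v-F_v\|_{\widehat\omega,D}\le\Xi$ and $\|F_v\|_\infty\le C$. Using Lemma C.1(iii) again,
$$\Phi_J(X)\le2\widehat\Phi(X)+C_J\mathcal N,\qquad\widehat\Phi(X)\le2\Phi_J(X)+C_J\mathcal N.$$

**Step 4: contraction.** The minimizer $X$ has $\widehat\Phi(X)\le\widehat\Phi(X^\circ)$. Its residuals with $|v|>J$ contain no free variables and equal those of $X^\circ$. Consequently $\Phi(X)\le4\Phi(X^\circ)+3C_J\mathcal N$.

Combine this with (9) and (10), and choose $J$ large enough. For every stored policy,
$$\|P^+-P^*\|_\omega\le\tfrac12\|P-P^*\|_\omega+C_J\mathcal N+H/n.$$
The initial error is at most $2H$, and $H/n\le2\varepsilon$. Iteration gives
$$\mathbb E\|P^{(t)}-P^*\|_\omega\le2^{1-t}H+C_J\varepsilon.$$
Lemma C.1(i), together with $\mu\le\omega/\rho$ and $H/T\le\varepsilon$, proves (6).

Taking $\theta$ rational, the rounding step keeps the bit size of every program polynomial. $\square$

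## E Persistent outages

We prove Corollary 5.1 by verifying condition (b). The difference of two policies satisfies a Sylvester equation whose two spectra are uniformly separated.

Regard $a,b$ as diagonal matrices. Put $\bar a=I-a$, $\bar b=I-b$ and $\rho=\min_xb_x$. Then
$$M(P)=Pa+YPb,\qquad Y=P\bar a(I-P\bar b)^{-1}.$$
Let $R=\bar bb^{-1}$ and $L=(a-b)b^{-1}\ge0$. Since $YP\bar b=Y-P\bar a$,
$$M(P)R=Y+PL,\qquad M(P)(I+R)=P(I+L)+YP.$$
For a second policy $P'$, put $\Delta=P-P'$ and $W=I+L(I-P')$. These identities give $M(P)(I+R-RP')=PW+Y\Delta$ and $M(P')(I+R-RP')=P'W$. Subtracting,
$$\Delta W+Y\Delta=G,\qquad G=(M(P)-M(P'))(I+R-RP').\tag{11}$$

For $\operatorname{Re}\zeta\ge1/2$ we have $|1-1/\zeta|\le1$. Hence the diagonal matrix
$$\bar b-\bar a/\zeta=(a-b)+\bar a(1-1/\zeta)$$
has entries of modulus at most $1-\rho$. The factorization $\zeta I+Y=\zeta[I-P(\bar b-\bar a/\zeta)](I-P\bar b)^{-1}$ and a Neumann series give
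$$\|(\zeta I+Y)^{-1}\|_\infty\le\frac{2}{\rho|\zeta|}.$$
For $\operatorname{Re}\zeta\le1/2$, each $|1+L_{ss}-\zeta|-L_{ss}$ is at least $\max\{1/2,|\operatorname{Im}\zeta|-1/\rho\}$. By diagonal dominance, the reciprocal of this maximum bounds $\|(W-\zeta I)^{-1}\|_\infty$.

Equation (11) implies
$$\Delta(W-\zeta I)^{-1}+(\zeta I+Y)^{-1}\Delta=(\zeta I+Y)^{-1}G(W-\zeta I)^{-1}.$$
Integrate around a large half-disc in $\operatorname{Re}\zeta\ge1/2$. It contains the whole spectrum of $W$ and none of that of $-Y$, so the left side integrates to $-2\pi i\Delta$. On the right, the contribution of the arc tends to zero. Therefore
$$\|\Delta\|_\infty\le\frac{\|G\|_\infty}{\pi\rho}\int_{\mathbb R}\frac{dt}{|1/2+it|\,\max\{1/2,|t|-1/\rho\}}.$$
The integral is finite and depends only on $\rho$. Finally, $\|G\|_\infty\le(2/\rho)\|M(P)-M(P')\|_\infty$, which proves (b). $\square$

## F Independent detection

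This appendix proves Theorem 5.2. We show that residuals on edges suffice, and then minimize them through a bilinear game.

Set $q=1-\rho$, $\varepsilon=\sqrt{mH/(n\rho^3)}$ and $T=H/\varepsilon$. We may assume $\varepsilon<1$. Keep each recorded interior visit to $s$ with probability $\rho/\rho_s$. All detection probabilities now equal $\rho$, and the number $N$ of remaining hops has $\mathbb EN\le n(1+\rho H)\le2n\rho H$. Moreover,
$$M=KP^*,\qquad K=\rho(I-qP^*)^{-1}=\rho I+qM.$$
Let $\mathcal E$ be the set of edges within $V$.

**Lemma F.1 (Edge residuals suffice).** *Every matrix $\Delta$ supported on $\mathcal E$ satisfies*
$$\|\Delta\|_\mu\le\frac2\rho\sum_{(s,s')\in\mathcal E}\mu_s|(K\Delta)_{ss'}|.$$

*Proof.* Put $Q=qP^*$. Since $T\ge1/\rho$, Lemma C.1(ii) gives $\mu Q\le\mu$. Fix a column $x$ of $\Delta$, supported on the predecessor set $U$ of its state, and let $y=(I-Q)^{-1}x=Kx/\rho$. Outside $U$ we have $|y|\le Q|y|$. Hence
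$$\sum_{s\in U}\mu_s(Q|y|)_s\le\mu|y|-\sum_{s\notin U}\mu_s|y_s|=\sum_{s\in U}\mu_s|y_s|.$$
On $U$ we have $|x|\le|y|+Q|y|$, so $\mu|x|\le2\sum_{s\in U}\mu_s|y_s|$. Sum over columns. $\square$

**The game.** Extend $\sigma\in[-1,1]^{\mathcal E}$ by zero and put $P_d=0$. For a policy $P$ on the graph, define
$$f_{P,\sigma}(s,s')=\sigma_{ss'}-\langle\sigma_s,\rho P_s+qP_{s'}\rangle\in[-2,2].$$
Its mean over a hop from $s$ is $\bar f_{P,\sigma}(s)=\langle\sigma_s,(K(P^*-P))_s\rangle$. Let $\widehat R(P,\sigma)$ and $R(P,\sigma)$ be the unweighted sums of $f_{P,\sigma}$ and $\bar f_{P,\sigma}$ over the data. Then $R(P^*,\sigma)=0$.

Both sums are affine in $P$ and linear in $\sigma$. Thus $\Xi=\max_{P,\sigma}|\widehat R-R|$ is the maximum of $\widehat R-R$ over at most $2^m$ deterministic policies and $2^m$ sign patterns. Lemma C.2 gives $\mathbb E\Xi\le C\sqrt{m\,\mathbb EN}$.

**Solving the game.** Condition on the data and take $N$ steps. Each step draws a stored hop uniformly. Update $\sigma$ by projected gradient ascent, starting at zero. Update each row of $P$ by exponential weights over its legal actions, starting uniformly. Use step size $\alpha=\sqrt{m/N}$, and output the average policy $\widehat P$.

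Projected ascent with gradients $g_i$ has regret at most $m/(2\alpha)+(\alpha/2)\sum_i\|g_i\|_2^2$ on this box (Zinkevich, 2003). Exponential weights on $k$ actions with loss vectors $h_i$ has regret at most $(\log k)/\alpha+(\alpha/2)\sum_i\|h_i\|_\infty^2$ (Cesa-Bianchi and Lugosi, 2006). Here $\|g_i\|_2\le2$. In each step, the maximum norms of the row losses sum to at most $\rho+q=1$. The total regret of the two players is therefore at most $4\sqrt{mN}$.

Let $\bar g_i$ be the conditional mean of $g_i$. Replacing sampled payoffs by their conditional means costs, uniformly in $\sigma$, at most $\|\sum_i(g_i-\bar g_i)\|_1$. Orthogonality of martingale differences bounds its expectation by $2\sqrt{mN}$. Using $P^*$ as the policy comparator gives
$$\mathbb E\big[\max_\sigma\widehat R(\widehat P,\sigma)\mid\text{data}\big]\le\max_\sigma\widehat R(P^*,\sigma)+6\sqrt{mN}\le\Xi+6\sqrt{mN}.$$
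It follows that $\mathbb E\max_\sigma R(\widehat P,\sigma)\le C\sqrt{mn\rho H}$.

**Error and cost.** Let $N_s\ge n\widehat\omega_s$ count the hops from $s$. Then
$$\max_\sigma R(\widehat P,\sigma)=\sum_{(s,s')\in\mathcal E}N_s|(K(P^*-\widehat P))_{ss'}|.$$
Lemma C.1 gives $\mu_s\le2N_s/(n\rho)+\beta_s/\rho$, and each row of $K(P^*-\widehat P)$ has $\ell_1$ norm at most two. By Lemma F.1 and $S\le m$,
$$\mathbb E\|\widehat P-P^*\|_\mu\le\frac{C\sqrt{mn\rho H}}{n\rho^2}+\frac{4ST}{n\rho^2}\le C\varepsilon.$$
Lemma C.1(i) now proves (7).

Each step changes one row of $\sigma$ and at most two rows of $P$, at cost $O(D)$ with sorted adjacency lists. A row's running sum needs updating only when that row changes and once at the end. $\square$

## G Proof of the lower bounds

We construct a network in which rare U-turns are masked by unrecorded detours.

**The network.** Take $k$ disjoint copies of the complete graph on four junctions. In each copy, the states are the twelve directed internal links and one exit link from each junction. Exit links lead to $d$. Origins are uniform over all internal links.

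Let $A_0$ be the nonbacktracking walk on the twelve links, let $U$ be the reversal permutation, and put $A_\delta=(1-\delta)A_0+\delta U$. Set $h=H-1$ and $\lambda=1-1/h$. From an internal link, the policy takes the exit at its head with probability $1/h$ and otherwise follows $A_\delta$. The mean path length is $H$. Each copy uses parameter $\delta$ or $2\delta$, where $\delta\le1/(2h)$.

**Records are close.** The matrices $A_0$ and $U$ are doubly stochastic. The walk $A_0$ is irreducible and has cycles of lengths three and four. Both $A_\delta$ and $A_{2\delta}$ dominate $A_0/2$. There are consequently absolute $j_0$ and $c$ such that all entries of their $j$th powers are at least $c$ for $j\ge j_0$.

Their powers therefore approach the uniform matrix $\Pi$ at a uniform geometric rate. Since $\Pi$ annihilates $U-A_0$ on both sides,
$$A_{2\delta}^j-A_\delta^j=\delta\sum_{i<j}(A_{2\delta}^i-\Pi)(U-A_0)(A_\delta^{j-1-i}-\Pi).$$
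Hence $\sum_j\|A_{2\delta}^j-A_\delta^j\|_\infty\le C\delta$.

Let $(g_j)$ be the gap law, and put $\bar g=\max_jg_j$ and $p=\sum_{j>j_0}g_j\lambda^j$. A hop from an internal link $s$ ends at the internal link $s'$, or at an exit entered from $s'$, with respective probabilities
$$\sum_jg_j\lambda^j(A_\delta^j)_{ss'}\ge cp,\qquad\frac1h\sum_jg_j\lambda^{j-1}(A_\delta^{j-1})_{ss'}\ge\frac{cp}h.$$
Revealing $s'$ in the second case can only increase divergence. Doubling $\delta$ changes these probabilities by at most $C\bar g\delta$ and $C\bar g\delta/h$. It leaves the probability of a hop to the goal unchanged. Bounding KL by chi-square divergence gives at most $C\bar g^2\delta^2/p$ per hop from an internal link. Hops from exit links carry no information.

In case (i), $p\ge\sum_{j>j_0}g_j2^{-j}>0$, and a record has at most $h$ informative hops on average. In case (ii), with $q=1-\rho$, we have $\bar g=\rho$ and $\rho h\ge2/3$. Thus
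$$p=\frac{\rho\lambda(q\lambda)^{j_0}}{1-q\lambda}\ge c,$$
and there are at most $1+\rho h\le3\rho h$ informative hops on average. By the chain rule, the KL divergence for one record from a given copy is at most $\mathcal I\delta^2$, with $\mathcal I=Ch$ in case (i) and $\mathcal I=C\rho^3h$ in case (ii).

**Paths are separated.** A path in a copy with parameter $\delta$ contains a U-turn with probability $x/(1+x)$, where $x=(h-1)\delta\le1/2$. Doubling $\delta$ raises this probability by at least $x/3\ge h\delta/6$.

Let $\mathcal U_i$ be the event that a path starts in copy $i$ and contains a U-turn. These events are disjoint. The total-variation error is therefore at least half the sum of the absolute errors in their probabilities.

Choose $\delta=\min\{1/(2h),\sqrt{k/(2n\mathcal I)}\}$, and draw the parameters of the copies independently and uniformly. Changing one copy changes the law of all $n$ records by KL at most $(n/k)\mathcal I\delta^2\le1/2$. By Pinsker's inequality, the total-variation change is at most $1/2$.

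The two-point testing bound then forces an average error of at least $h\delta/(24k)$ in each $\Pr(\mathcal U_i)$. Summing over copies, the average path error is at least
$$\frac{h\delta}{48}\ge c\min\Big\{1,\sqrt{\frac{kh^2}{n\mathcal I}}\Big\}.$$
Substituting the two values of $\mathcal I$ proves Theorem 6.1. $\square$
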